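# HOW NEGATIVE MUST AN IMPROVED KERNEL BE?

Claude

*Autonomous unpublished manuscript*

Cline improved the mean integrated squared error of a symmetric probability kernel on $\mathbb R^d$ by deleting the negative part of its Fourier transform. We determine how much of this improvement is available to kernels with $L^1$ norm at most $M$. If the original kernel has compact support and $d\le2$, all of it is, once $M$ is large. If instead $d\ge3$ and the transform has a regular zero of nonzero Gaussian curvature, Cline's kernel is not integrable. The shortfall is then $e^{-\Theta(M)}$ for $d=3$ and of exact order $M^{-6/(d-3)}$ for $d\ge4$. For the spherical Epanechnikov kernel, as $d\to\infty$, Cline's kernel saves one half of the variance term. If $M\to\infty$ subexponentially in $d$, the best saving tends to exactly one third. One half requires superexponential $M$.

**Introduction.** Let $X_1,\dots,X_n$ be a sample from a square integrable density $f$ on $\mathbb R^d$, with characteristic function $\varphi$. A kernel is a real function $\kappa\in L^1\cap L^2$. We write $\psi=\hat\kappa$ for its Fourier transform and $\|\cdot\|$ for the $L^2$ norm. The estimator $n^{-1}\sum_i\kappa(x-X_i)$ has mean integrated squared error

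$$\operatorname{MISE}(\kappa)=(2\pi)^{-d}\int\Big\{\frac1n|\psi|^2(1-|\varphi|^2)+|1-\psi|^2|\varphi|^2\Big\}\tag{1}$$

[Watson and Leadbetter (1963)]. We say that $\kappa_1$ *improves* $\kappa$ if $\operatorname{MISE}(\kappa_1)\le\operatorname{MISE}(\kappa)$ for every $n$ and $f$.

Throughout, $\kappa$ is a symmetric probability density in $L^2$. Cline (1988) showed that it is improved by the function $\kappa_+$ with transform $\psi^+=\max(\psi,0)$. Following his criterion, we call a kernel *admissible* if its transform lies in $[0,1]$. He also observed that any kernel which strictly improves the Epanechnikov (1969) kernel must be negative somewhere. We ask how much negative mass is needed.

Lemma 1 shows that an improvement $\kappa_1$ integrates to 1, so that its negative mass is $(\|\kappa_1\|_1-1)/2$. It also shows that the guaranteed reduction in MISE is exactly $(\|\kappa\|^2-\|\kappa_1\|^2)/n$. The quantities to study are therefore

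$$V(M)=\inf\Big\{\frac{\|\kappa_1\|^2}{\|\kappa\|^2}:\ \kappa_1\text{ improves }\kappa,\ \|\kappa_1\|_1\le M\Big\},\qquad V_*=\frac{\|\kappa_+\|^2}{\|\kappa\|^2}.$$

Theorem 1 gives the rate at which $V(M)$ approaches $V_*$ in fixed dimension, under support and curvature conditions. Theorem 2 treats the kernels proportional to $(1-|x|^2)_+^p$ as $d\to\infty$. It shows that $V$ stays at $2/3$ over the whole subexponential range of $M\to\infty$, although $V_*\to1/2$.

The following picture guides the proof of Theorem 2. In high dimensions, $\psi$ is essentially an amplitude times $\cos\theta$, with a rapidly varying phase $\theta$. Taking the positive part halves the mean square, but creates harmonics $\cos j\theta$ with $j\ge2$. In space these lie outside the unit ball, where they carry exponentially large mass. Without them, the best majorant of $\cos\theta$ is $(1+2\cos\theta)/3$.

We know of no earlier bounds on $V(M)-V_*$. Nonintegrable kernels have been used since Davis (1977) and before. Glad, Hjort and Ushakov (2003) repair the resulting estimates by a nonlinear correction, which leaves the class of kernel estimators. The threshold $d=3$ is that of the Bochner–Riesz multiplier $(1-|t|^2)_+$ [see Stein (1993), Chapter IX]. The smoothness behind our upper bound is the known regularity of positive parts [Bourdaud and Meyer (1991), Savaré (1996)]. Testing against a positive definite function is the linear programming method, as in Cohn and Elkies (2003), and Lemma 3 is a form of the usual WKB localization.

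The results are proved in the next section, and examples follow.

**Results.** We first identify the improvements of $\kappa$.

LEMMA 1. *A kernel $\kappa_1$ with transform $\psi_1$ improves $\kappa$ if and only if $|1-\psi_1|\le1-\psi$ and $\|\kappa_1\|\le\|\kappa\|$. In that case $\operatorname{Re}\psi_1\ge\psi$,*

$$\inf_f\{\operatorname{MISE}(\kappa)-\operatorname{MISE}(\kappa_1)\}=(\|\kappa\|^2-\|\kappa_1\|^2)/n$$

*for every $n$, and*

$$\|\kappa_1\|^2-\|\kappa_+\|^2\ge\|\kappa_1-\kappa_+\|^2.\tag{2}$$

PROOF. The function $g=(1-\psi)^2-|1-\psi_1|^2$ is even, bounded and continuous, and $g(0)\le0$. By (1), $n\{\operatorname{MISE}(\kappa)-\operatorname{MISE}(\kappa_1)\}$ equals

$$\|\kappa\|^2-\|\kappa_1\|^2+(2\pi)^{-d}\int\{2(\operatorname{Re}\psi_1-\psi)+(n-1)g\}|\varphi|^2.\tag{3}$$

If $\kappa_1$ improves $\kappa$, letting $n\to\infty$ gives $\int g|\varphi|^2\ge0$ for all $f$. Fix $t\ne0$, take $f(x)\propto(1+\cos t\cdot x)e^{-|x|^2/\sigma^2}$, and let $\sigma\to\infty$. This gives $g(0)+g(t)/2\ge0$. Hence $g\ge0$.

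Whenever $g\ge0$, we have $\operatorname{Re}\psi_1\ge\psi$, so the integral in (3) is nonnegative. It tends to 0 along normal densities of increasing variance. This proves everything except (2), which follows from $\psi^+\operatorname{Re}(\psi_1-\psi^+)\ge0$. □

Call $t_0$ a *curved zero* if $\psi(t_0)=0$, $\nabla\psi(t_0)\ne0$ and the surface $\{\psi=0\}$ has nonzero Gaussian curvature at $t_0$. Every simple zero of a radial transform is curved.

THEOREM 1. *Suppose that $\kappa$ has compact support and that $\psi$ takes a negative value. There are positive constants $c,C$, depending on $\kappa$, such that the following hold for all large $M$.*

(i) *If $d\le2$, then $\kappa_+$ is integrable and $V(M)=V_*$.*

(ii) *We have $V(M)-V_*\le e^{-cM}$ if $d=3$, and $V(M)-V_*\le CM^{-6/(d-3)}$ if $d\ge4$. These bounds are achieved by admissible kernels.*

(iii) *If $d\ge3$ and $\psi$ has a curved zero, then $\kappa_+$ is not integrable. Moreover, $V(M)-V_*\ge e^{-CM}$ if $d=3$, and $V(M)-V_*\ge cM^{-6/(d-3)}$ if $d\ge4$.*

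PROOF. For (i) and (ii) we round off the corner of $\psi^+$ from above. All derivatives of $\psi$ are bounded and square integrable. Put

$$m(t)=\int \exp\{-(1+|t-u|^2)^{1/2}\}\sum_{|\beta|\le2d+2}|\partial^\beta\psi(u)|\,du.$$

Then $m$ is positive, bounded and in $L^2$. By Sobolev's inequality on unit cubes and differentiation under the integral, $|\partial^\beta\psi|+|\partial^\beta m|\le Cm$ for $|\beta|\le d+2$.

For $0<\varepsilon\le1$, let $w=w_\varepsilon$ be the length of the vector $(\varepsilon\nabla\psi,\varepsilon^2m)$. The derivatives of this vector of orders $1,\dots,d$ are at most $C\varepsilon m\le Cw/\varepsilon$. Hence

$$w+|\nabla w|\le C\varepsilon m,\qquad|\partial^\beta w|+|\partial^\beta\psi|\le C\varepsilon^{-|\beta|}w\quad(1\le|\beta|\le d).\tag{4}$$

The vector field $w\arctan(\psi/w)\nabla\psi$ is integrable. Its divergence is

$$\frac{|\nabla\psi|^2}{1+\psi^2/w^2}+O(\varepsilon m^2),$$

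which is integrable and so has integral zero. Thus, with $S_\varepsilon=\{|\psi|\le w_\varepsilon\}$, we have $\int_{S_\varepsilon}|\nabla\psi|^2\le C\varepsilon$, and therefore

$$\int_{S_\varepsilon}w_\varepsilon^2\le C\varepsilon^3.\tag{5}$$

Choose a smooth nondecreasing $h$ with $h(u)\ge u^+$ everywhere and $h(u)=u^+$ for $|u|\ge1$. Let $\kappa^\varepsilon$ have transform $\psi^\varepsilon=w\,h(\psi/w)$. This equals $\psi^+$ off $S_\varepsilon$ and lies between $\psi^+$ and $w$ on $S_\varepsilon$. By (5), $\kappa^\varepsilon\to\kappa_+$ in $L^2$ and

$$\|\kappa^\varepsilon\|^2-\|\kappa_+\|^2\le C\varepsilon^3.\tag{6}$$

The difference $D=\psi^\varepsilon-\psi^{\varepsilon/2}$ vanishes off $S_\varepsilon$. Since $w_\varepsilon/4\le w_{\varepsilon/2}\le w_\varepsilon$, (4) and (5) give $\|\partial^\beta D\|\le C\varepsilon^{3/2-|\beta|}$ for $|\beta|\le d$. By the Cauchy–Schwarz inequality and Plancherel's identity,

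$$\|\kappa^\varepsilon-\kappa^{\varepsilon/2}\|_1\le C\varepsilon^{-d/2}\big\|(1+\varepsilon|x|)^d(\kappa^\varepsilon-\kappa^{\varepsilon/2})\big\|\le C\varepsilon^{(3-d)/2}.$$

When $\varepsilon=1$, the derivatives of $\psi^\varepsilon$ up to order $d$ are $O(m)$, so $\kappa^\varepsilon$ is integrable. Now sum over dyadic values of $\varepsilon$. For $d\le2$ the series converges, which proves (i). For $\varepsilon=2^{-J}$, the norm $\|\kappa^\varepsilon\|_1$ is at most $C(1+J)$ if $d=3$, and at most $C2^{J(d-3)/2}$ if $d\ge4$. For small $\varepsilon$ we have $\psi^+\le\psi^\varepsilon\le1$ and $\|\kappa^\varepsilon\|<\|\kappa\|$. Lemma 1 and (6) now give (ii).

For (iii), write $t=(t',t_d)$. After a rotation, near the curved zero $t_0$,

$$\psi(t)=(t_d-\xi(t'))\,q(t),$$

where $q>0$ and $\xi$ are smooth and the Hessian of $\xi$ is nonsingular. Let $\chi\ge0$ be a nonzero smooth function supported sufficiently near $t_0'$. The Fourier decay of curved surfaces [Stein (1993), Chapter VIII, Theorem 1] gives

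$$\Big|\int\chi(t')e^{i(x'\cdot t'+x_d\xi(t'))}dt'\Big|\le C|x_d|^{-(d-1)/2}.$$

Let $\eta=\eta_0^{(d+2)}$, where $\eta_0\in C_c^\infty(\mathbb R)$ and $\eta_0^{(d)}(0)=1$. Then $\int u^+\eta(u)\,du=1$, and $\hat\eta$ vanishes at 0 to order at least $d+2$. Define

$$\Theta_\varepsilon(t)=\varepsilon^{-2}\chi(t')\,\eta\big((t_d-\xi(t'))/\varepsilon\big).$$

As $\varepsilon\to0$, $\int\psi^+\Theta_\varepsilon\to\int\chi(t')q(t',\xi(t'))\,dt'>0$. Also,

$$\|\Theta_\varepsilon\|\le C\varepsilon^{-3/2},\qquad|\hat\Theta_\varepsilon(x)|\le C\varepsilon^{(d-3)/2}\min\big(|\varepsilon x_d|,|\varepsilon x_d|^{-1}\big).\tag{7}$$

Fix a neighborhood $O$ of $t_0$. We may assume that it contains the support of $\Theta_\varepsilon$ for $\varepsilon\le\varepsilon_0$. Let $\|g\|_1\le M$, and put $\delta=\|\hat g-\psi^+\|_{L^2(O)}$. Since $\int\hat g\,\Theta_\varepsilon=\int g\,\hat\Theta_\varepsilon$, we have, for small $\varepsilon$,

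$$c\le CM\varepsilon^{(d-3)/2}+C\delta\varepsilon^{-3/2}.$$

For $d\ge4$, take $\varepsilon$ to be a small multiple of $M^{-2/(d-3)}$. This gives $\delta^2\ge cM^{-6/(d-3)}$.

For $d=3$, test instead against the sum of $\Theta_\varepsilon$ over $\varepsilon=2^{-j}\varepsilon_0$, $1\le j\le J$. By (7), the transform of this sum is bounded uniformly in $J$. Hence $cJ\le CM+C\delta2^{3J/2}$. Taking $J$ near a large multiple of $M$ gives $\delta^2\ge e^{-CM}$.

In either case $\delta>0$, so $\kappa_+\notin L^1$. The bounds on $V(M)$ follow from (2) with $g=\kappa_1$. □

The lack of integrability passes to the estimate itself.

COROLLARY 1. *Under the conditions of Theorem* 1(iii), *the estimate $n^{-1}\sum_i\kappa_+(x-X_i)$ has infinite $L^1$ error almost surely, for every $n$ and $f$.*

PROOF. Its transform is $\psi^+\varphi_n$, where $\varphi_n$ is the empirical characteristic function. Since $e^{it_0\cdot X_1}$ has no atoms, $\varphi_n(t_0)\ne0$ almost surely. Suppose that the estimate is integrable, and convolve it with a Schwartz function whose transform is $1/\varphi_n$ near $t_0$. The result is an integrable $g$ with $\hat g=\psi^+$ near $t_0$. The preceding proof excludes this. □

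We now let the dimension grow. The Epanechnikov kernel is the case $p=1$ of the next theorem.

THEOREM 2. *Fix $p\ge0$. Let $\kappa$ be the density proportional to $(1-|x|^2)^p$ on the unit ball of $\mathbb R^d$, and let $M_d\ge1$. As $d\to\infty$, $V_*\to1/2$ and the following hold.*

(a) *If $M_d\to\infty$ and $d^{-1}\log M_d\to0$, then $V(M_d)\to2/3$.*

(b) *If $d^{-1}\log M_d$ has a finite positive limit, then*

$$1/2<\liminf V(M_d)\le\limsup V(M_d)<2/3.$$

(c) *If $d^{-1}\log M_d\to\infty$, then $V(M_d)\to1/2$.*

From here on, constants do not depend on $d$, and radial functions are written as functions of the radius. Put

$$a(s)=(s^2-1)^{-1/4},\qquad\Phi(s)=\int_1^s(1-u^{-2})^{1/2}du\qquad(s>1),$$

$$\omega(s)=\frac{s\exp\sqrt{1-s^2}}{1+\sqrt{1-s^2}}\qquad(0<s<1).$$

The function $\omega$ is increasing, $\omega<1$ and $\omega(s)\le es/2$. We use the following facts about Bessel functions of order $\mu\ge1/2$ [Watson (1944), Sections 8.4, 8.5 and 13.74]. First, $|J_\mu|\le1$ and

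$$\sqrt{\pi\mu/2}\,|J_\mu(\mu s)|\le\begin{cases}\frac12(1-s^2)^{-1/4}\omega(s)^\mu,&s<1,\\ a(s),&s>1.\end{cases}\tag{8}$$

Second, as $\mu\to\infty$, locally uniformly in $s>1$,

$$\sqrt{\pi\mu/2}\,J_\mu(\mu s)=a(s)\cos(\mu\Phi(s)-\pi/4)+o(1).\tag{9}$$

Let $\Lambda_\mu(x)=\Gamma(\mu+1)(2/x)^\mu J_\mu(x)$. Its positive zeros exceed $\mu$, so its product expansion and the bound $|J_\mu|\le1$ give

$$|\Lambda_\mu(x)|\le e^{-x^2/(4\mu+4)}\quad(0\le x\le\mu),\qquad\sup_{x\ge\mu}|\Lambda_\mu(x)|\to0.\tag{10}$$

Set $\alpha=d/2+p$, so that $\psi=\Lambda_\alpha$. The Hankel transform

$$H_\mu g(s)=\alpha\int_0^\infty(rs)^{1/2}J_\mu(\alpha rs)g(r)\,dr$$

is a unitary involution of $L^2(0,\infty)$. Let $v_d$ be the volume of the unit ball. For radial $g\in L^2(\mathbb R^d)$, define

$$Tg(s)=H_{d/2-1}\big[(dv_d)^{1/2}r^{(d-1)/2}g(r)\big](s)=c_d\,s^{(d-1)/2}\hat g(\alpha s),$$

where $c_d>0$. This map is unitary onto $L^2(0,\infty)$. Finally, put

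$$\theta=\alpha\Phi(s)-\frac\pi4,\qquad b(s)=s^{-p-1/2}a(s)1_{s>1},\qquad\lambda=c_d\,\Gamma(\alpha+1)\Big(\frac2\alpha\Big)^\alpha\sqrt{\frac2{\pi\alpha}}.$$

Note that $b\in L^2$, and that $\lambda/c_d\sim2(2/e)^\alpha$ by Stirling's formula. If $g\in L^1(1,\infty)$ and $P$ is continuous and periodic, then $\int g\,P(\theta)\,ds$ tends to $\int g$ times the mean of $P$, by the Riemann–Lebesgue lemma. We use this without further comment.

LEMMA 2. *As $d\to\infty$, $T\kappa/\lambda=b\cos\theta+o(1)$ in $L^2$. Furthermore,*

$$\|\kappa\|^2\sim\tfrac12\lambda^2\|b\|^2,\qquad V_*\to\tfrac12,\qquad\lambda^2v_d\asymp1,\qquad1-\psi(\alpha s)\ge c\min(\alpha s^2,1).$$

PROOF. We have $T\kappa/\lambda=s^{-p-1/2}\sqrt{\pi\alpha/2}\,J_\alpha(\alpha s)$. The first claim follows from (8), (9) and dominated convergence. The next two follow because $T\kappa_+=(T\kappa)^+$, and the mean squares of $\cos$ and $\cos^+$ are $1/2$ and $1/4$. Beta integrals give $v_d\|\kappa\|^2\to\Gamma(2p+1)/\Gamma(p+1)^2$, whence $\lambda^2v_d\asymp1$. The last claim follows from (10). □

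The next lemma locates each harmonic of $\theta$ in space.

LEMMA 3. *Let $\mu/\alpha=\gamma+O(1/\alpha)$ with $\gamma>0$. Fix $j\in\mathbb R$, $\rho>0$ and $B\in C_c^\infty(1,\infty)$. Put*

$$F=H_\mu(Be^{ij\theta}),\qquad\sigma(s)=j^2(1-s^{-2})+\gamma^2s^{-2}.$$

*If $\sigma>\rho^2$ on the support of $B$, then $\|F1_{r\le\rho}\|=O(1/\alpha)$. If $\sigma<\rho^2$ there, then $\|r^2F1_{r>\rho}\|=O(1/\alpha)$.*

PROOF. Let $L=\alpha^{-2}\{-d^2/ds^2+(\mu^2-\frac14)s^{-2}\}$. Bessel's equation gives $H_\mu Lg=r^2H_\mu g$ for $g\in C_c^\infty(0,\infty)$. Differentiation shows that $\|(L-\sigma)(Be^{ij\theta})\|\le C\|B\|_{C^2}/\alpha$.

Apply this with $\sigma^kB$ in place of $B$, for $k\in\mathbb Z$. The functions $F_k=H_\mu(\sigma^kBe^{ij\theta})$ then satisfy

$$\|r^2F_k-F_{k+1}\|\le\delta_k:=C\alpha^{-1}(1+k^2)\max_{\operatorname{supp}B}\sigma^k.$$

In the first case, iterate

$$\|F_{k+1}1_{r\le\rho}\|\le\rho^2\|F_k1_{r\le\rho}\|+\delta_k,\qquad k=-1,-2,\dots.$$

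In the second case, iterate

$$\|r^2F_k1_{r>\rho}\|\le\rho^{-2}\|r^2F_{k+1}1_{r>\rho}\|+\delta_k,\qquad k=0,1,\dots.$$

In each case the remainder tends to zero, and the errors sum to $O(1/\alpha)$. □

Our improvements will have the form $\kappa+N$, where $\hat N$ is a square.

LEMMA 4. *Let $\ell=\mu-(d-1)/4$ be a positive integer, and let $\nu$ be a finite complex measure on $[0,\rho]$. Suppose that $U(s)=\int J_\mu(\alpha rs)\,\nu(dr)$ belongs to $L^4(0,\infty)$, and define $N$ by $TN=\lambda|U|^2$. Then $\|N\|_1\le C(2\rho)^{d/2}\|U\|_4^2$ and*

$$0\le\hat N(\alpha s)\le C(2/e)^\alpha s^{-(d-1)/2}|U(s)|^2.\tag{11}$$

PROOF. The definition gives (11). It also shows that $\hat N(t)$ is a constant times

$$|t|^{2\ell}\int r^\mu\Lambda_\mu(r|t|)\,\nu(dr)\int r^\mu\Lambda_\mu(r|t|)\,\bar\nu(dr).$$

Poisson's integral gives $|\Lambda_\mu(u)|\le e^{|\operatorname{Im}u|}$. Thus $\hat N$ extends to an entire function on $\mathbb C^d$, bounded by a multiple of $(1+|z|)^{2\ell}e^{2\rho|\operatorname{Im}z|}$. By the Paley–Wiener–Schwartz theorem, $N$ vanishes for $|x|>2\rho$. Hence $\|N\|_1\le v_d^{1/2}(2\rho)^{d/2}\lambda\|U\|_4^2$, and Lemma 2 applies. □

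PROOF OF THEOREM 2. *Lower bounds.* Let $\kappa_1$ improve $\kappa$, with $\|\kappa_1\|_1\le M_d$. Fix a nonnegative $A\in C_c^\infty(1,\infty)$ and a nonnegative cosine polynomial $P$. Define a radial Schwartz function $W$ by $TW=A\,P(\theta)$. Since $\hat W\ge0$, Lemma 1 gives

$$\langle\kappa_1,W\rangle\ge\langle\kappa,W\rangle.\tag{12}$$

We have $\|W\|\le C$. Also $\|\nabla W\|\le C\alpha$, because $A$ has compact support. As in Strauss (1977),

$$r^{d-1}W(r)^2\le2\int_r^\infty|W(u)W'(u)|u^{d-1}du\le\frac{2\|W\|\,\|\nabla W\|}{dv_d}\le C\lambda^2.$$

Fix $R>1$ with $M_dR^{-d/2}\to0$. The region $|x|>R$ then contributes $o(\lambda)$ to $\langle\kappa_1,W\rangle$. Suppose that $Z$ satisfies $\|Z1_{|x|\le R}\|\to0$. Since $\|\kappa_1\|\le\|\kappa\|\le C\lambda$, we obtain, uniformly in $\kappa_1$,

$$\langle\kappa_1,W\rangle\le\|\kappa_1\|\,\|W-Z\|+o(\lambda).\tag{13}$$

In case (a), let $P$ be the Fejér kernel

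$$K_k(\theta)=1+2\sum_{j=1}^{k-1}(1-j/k)\cos j\theta,$$

and let $TZ$ be the part of $TW$ with $j\ge2$. Any $R>1$ is allowed, so we may take $R^2<4-3/s^2$ on the support of $A$. Lemma 3, with $\mu=d/2-1$ and $\gamma=1$, shows that $Z$ has the required property.

Let $d\to\infty$, and then let $k\to\infty$ and $A\to b$ in $L^2$. Then $\langle\kappa,W\rangle/\lambda\to\|b\|^2$ and $\|W-Z\|^2\to3\|b\|^2$. By (12), (13) and Lemma 2,

$$\liminf V(M_d)\ge\frac{\|b\|^4}{3\|b\|^2\cdot\frac12\|b\|^2}=\frac23.$$

In case (b), fix $R$ as above and an even $j$ with $3j^2/4>R^2$. The coefficient $g_j$ of $\cos j\theta$ in the Fourier series of $\cos^+\theta$ is nonzero. Choose a nonzero $A_1\in C_c^\infty(2,\infty)$ with $0\le A_1\le b$, and set $TZ=g_jA_1\cos j\theta$. Lemma 3 applies to this $Z$.

Let $d\to\infty$. Then let $A\to b$, and let $P$ run through the Fejér means of $\cos^+$. Now $\langle\kappa,W\rangle/\lambda\to\|b\|^2/4$, while

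$$\|W-Z\|^2\to\tfrac14\|b\|^2-g_j^2\int\big(bA_1-\tfrac12A_1^2\big)<\tfrac14\|b\|^2.$$

Hence $\liminf V(M_d)>1/2$.

In case (c), the lower bound is $V(M_d)\ge V_*$, from (2).

*Reduction for the upper bounds.* We shall choose $U$ as in Lemma 4, with $\|U\|_4$ bounded, so that

$$\sup\hat N\to0,\qquad\hat N(\alpha s)\le Cs^2\quad(s\le3/4).\tag{14}$$

By Lemma 2, this gives $\psi\le\psi+\hat N\le1$ for large $d$. Moreover,

$$\frac{\|\kappa+N\|^2}{\|\kappa\|^2}=\frac{2\,\big\|b\cos\theta+|U|^2\big\|^2}{\|b\|^2}+o(1).\tag{15}$$

When this ratio is below 1, $\kappa+N$ improves $\kappa$ by Lemma 1. A small change of $U$ in $L^4$ changes the right side of (15) by a small amount, uniformly in $d$.

*Upper bound in* (a). Our target is $U_*=(2b/3)^{1/2}\sin(\theta/2)$. For it,

$$b\cos\theta+U_*^2=b(1+2\cos\theta)/3,$$

so the right side of (15) tends to $2/3$.

Take $\mu=(d+3)/4$. For finitely many fixed real numbers $g_k,y_k$ with $\sum g_k=0$, put

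$$U(s)=\sqrt{\pi\mu/2}\,\sum_kg_kJ_\mu((\mu+y_k)s),\qquad G(\tau)=\sum_kg_ke^{iy_k\tau}.$$

We claim that $|U(s)|\le C(1+s)^{-1/2}$. Outside $[2/3,2]$ this follows from (8). For the remaining range, Bessel's equation gives

$$x^2J_\mu'(x)^2=(\mu^2-x^2)J_\mu(x)^2+2\int_0^xuJ_\mu(u)^2du.$$

By (8), $J_\mu(x)^2\le|x^2-\mu^2|^{-1/2}$. Hence $|J_\mu'|\le C\mu^{-1/2}$ on $[\mu/2,3\mu]$. Since $\sum g_k=0$, the mean value theorem proves the claim.

By (8), (9) and dominated convergence,

$$U(s)=1_{s>1}\,a(s)\operatorname{Re}\big\{e^{i\theta/2}e^{i\zeta(s)}G(\tau)\big\}+o(1)\quad\text{in }L^4.$$

Here $\tau=(s^2-1)^{1/2}$, and $\zeta=(3/4-p/2)\Phi-\pi/8$ does not depend on $d$.

The permitted sums $G$ are dense in the complex $L^4$ space of the measure

$$a^4\,ds=\frac{d\tau}{\tau\sqrt{1+\tau^2}},\qquad\tau>0.$$

To see this, extend a function in $C_c^\infty(0,\infty)$ to $\tau<0$ by conjugate symmetry, and periodize it with a long period. The error is small because the measure is finite at infinity. The resulting Fourier series has real coefficients and converges in $C^1$. Its partial sums, less their values at 0, give the approximation.

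We may therefore choose $G$ so that $ae^{i\zeta}G$ is arbitrarily close to $-i(2b/3)^{1/2}$ in $L^4(1,\infty)$. Then $\limsup\|U-U_*\|_4$ is arbitrarily small.

To verify (14), note that (11) gives $\hat N(\alpha s)\le C(2/e)^\alpha$ for $s\ge1$. For $s\le1$, (11) and Stirling's formula give

$$\hat N(\alpha s)\le Cs^2\sum_k\Lambda_\mu((\mu+y_k)s)^2.$$

By (10), this is at most $Cs^2$ and tends to zero uniformly.

Finally, Lemma 4 applies with $\rho=1/2+O(1/d)$. Thus $\|\kappa+N\|_1$ is bounded in $d$, and is eventually below $M_d$. This proves (a).

*Upper bounds in* (b) *and* (c). Fix $\gamma>1/2$ and $\rho$ with

$$1<\rho/\gamma<\min\{7/6,\ \omega(7/8)^{1-2\gamma}\}.\tag{16}$$

Choose $\mu=\gamma\alpha+O(1)$ with $\mu-(d-1)/4$ a positive integer. Let $U_0$ be a finite sum of terms $B_j(s)e^{ij\theta}$, where the real numbers $j$ and the functions $B_j\in C_c^\infty(1,\infty)$ are fixed and

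$$j^2(1-s^{-2})+\gamma^2s^{-2}<\rho^2\quad\text{on the support of }B_j.\tag{17}$$

Put $F=H_\mu(s^{1/2}U_0)$ and

$$U(s)=\alpha\int_0^\rho r^{1/2}J_\mu(\alpha rs)F(r)\,dr.$$

Then $U_0-U$ is the same integral taken over $r>\rho$, and Lemma 3 gives $\|r^2F1_{r>\rho}\|=O(1/\alpha)$. By the Cauchy–Schwarz inequality and $|J_\mu|\le1$, we get $|U-U_0|\le C$. By unitarity, $\|s^{1/2}(U-U_0)\|\to0$. Together these imply $\|U-U_0\|_4\to0$.

We next verify (14). For $s\ge3/4$, (11) bounds $\hat N(\alpha s)$ by $C\{8/(3e)\}^\alpha$, which tends to 0. For $s\le3/4$, put $x=\alpha\rho s/\mu$. For large $d$ we have $x\le7/8$, and (8) gives

$$|U(s)|^2\le C\alpha^2\omega(x)^{2\mu}\le C\alpha^2(ex/2)^{\alpha+2}\omega(7/8)^{2\mu-\alpha-2}.$$

Hence, by (11),

$$\hat N(\alpha s)\le C\alpha^2s^2\big\{(\rho/\gamma)\,\omega(7/8)^{2\gamma-1}\big\}^\alpha,$$

and (14) follows from (16). We may thus use $U_0$ in place of $U$ in (15), with $\|\kappa+N\|_1\le C(2\rho)^{d/2}$.

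In case (c), take $U_0=B(s)Q(\theta)$. Here $B$ approximates $b^{1/2}$ in $L^4$, and the trigonometric polynomial $Q$ approximates $\{(-\cos\theta)^+\}^{1/2}$ uniformly. The limit in (15) is then arbitrarily close to $1/2$. Conditions (16) and (17) hold with $\rho=1.1\gamma$ and $\gamma$ large. Since $M_d$ eventually exceeds $C(2\rho)^{d/2}$, (c) follows.

In case (b), choose $\gamma$ and $\rho$ satisfying (16), so close to $1/2$ that $(2\rho)^{d/2}=o(M_d)$. Condition (17) holds for $j=\pm1/2$ at every $s>1$. It holds for $j=0,\pm1$ on some interval $(1,s_1)$. So $U_0$ can approximate, in $L^4$, the function equal to

$$(8b/35)^{1/2}(1-\cos\theta)\ \text{ on }(1,s_1),\qquad U_*\ \text{ on }(s_1,\infty).$$

The mean square of $\cos\theta+\frac8{35}(1-\cos\theta)^2$ is $19/70$. That of $(1+2\cos\theta)/3$ is $1/3$, which is larger. For a close enough approximation, the limit in (15) is therefore below $2/3$. □

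The improvements constructed for Theorem 2 need not be admissible. Requiring admissibility costs strictly more.

COROLLARY 2. *In the setting of Theorem* 2, *suppose that $\kappa_1$ is admissible, improves $\kappa$ and has $\log\|\kappa_1\|_1=o(d)$. Then $\liminf\|\kappa_1\|^2/\|\kappa\|^2\ge3/4$.*

PROOF. In the lower bound for (a), take $W=W_1+W_2$, with

$$TW_1=\tfrac34AK_k(\theta),\qquad TW_2=\tfrac14AK_k(\theta+\pi).$$

Since $\psi_1\ge\psi^+$, we have $\langle\kappa_1,W\rangle\ge\langle\kappa,W_1\rangle$. Let $Z$ again contain the harmonics $j\ge2$. In the same iterated limit, $\langle\kappa,W_1\rangle/\lambda\to\frac34\|b\|^2$ and $\|W-Z\|^2\to\frac32\|b\|^2$. Now apply (13). □

We have not shown that $3/4$ is attained, nor determined a limit in Theorem 2(b).

**Examples.** The spherical uniform, Epanechnikov, biweight and triweight kernels are the cases $p=0,1,2,3$. The positive zeros of $J_\alpha$ are simple, so both theorems apply to all four. For these kernels, Cline's improvement is integrable exactly when $d\le2$. To come within $\delta$ of its variance ratio, an improvement needs negative mass of order $\log(1/\delta)$ when $d=3$, $\delta^{-1/6}$ when $d=4$ and $\delta^{-1}$ when $d=9$. These orders also suffice.

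In high dimensions, a saving of 33% of the variance term $\|\kappa\|^2/n$ is available with negative mass bounded in $d$. A saving of 34% requires negative mass at least $e^{cd}$, for some $c>0$ and all large $d$. Indeed, the lower bound in Theorem 2(a) applies along any subsequence of dimensions.

Neither condition in the definition of a curved zero can simply be dropped from Theorem 1(iii). First, let $\kappa$ be a product of univariate Epanechnikov kernels, each with transform $\psi_0$. Then

$$\psi^+(t)=\frac12\prod_i\psi_0(t_i)+\frac12\prod_i\{2\psi_0^+(t_i)-\psi_0(t_i)\}.$$

By Theorem 1(i), $\kappa_+$ is integrable in every dimension. Here the zero set consists of hyperplanes.

Second, let $\kappa$ be the $(2d+1)$-fold convolution power of the spherical Epanechnikov kernel. Its transform vanishes on spheres, but to order $2d+1$. The positive part has $d$ square integrable derivatives, so $\kappa_+$ is again integrable.
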